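\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\X}{\mathscr X}
\newcommand{\Sol}{\mathscr S}
\newcommand{\V}{\mathscr V}
\newcommand{\Wi}{\mathsf W}
\newcommand{\Ch}{\mathscr C}

\title{Estimation under Weak Convergence Alone: A Lyapunov Exponent Dichotomy and a Universally Robust Minimum Distance Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
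\maketitle

\begin{abstract}
\noindent
We determine what one long trajectory reveals about a homogenized equation with additive noise when the forcing is only known to converge weakly to Brownian motion. For superlinearly contracting drifts, the top Lyapunov exponent $\lambda$ of the homogenized equation decides whether the long-time and homogenization limits commute. If $\lambda<0$, they always do. If $\lambda>0$, they fail to commute for every nonconstant bounded continuous function of the state and a generic continuous forcing, whatever the fast flow. The minimum distance estimator based on the invariant density is then not robust. The model can nevertheless be recovered. We prove that a stationary process cannot solve two different equations whose drifts contract at infinity, even if it anticipates the driving Brownian motions. This yields one estimator of drift and diffusion that is robust in every dimension, without mixing assumptions, convergence rates, or any relation between the time horizon and the small scale.
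\end{abstract}

\section{Introduction}
A coarse-grained model is usually fitted to one long trajectory of the system it replaces. Its justification, however, is a weak limit theorem on bounded time intervals. A basic example is the fast--slow equation
\begin{equation}\label{eq:fs}
 \dot X_\eps(t)=b(X_\eps(t))+\eps^{-1}v(g_{t/\eps^2}y),
\end{equation}
where $g_t$ is an ergodic flow. If the integrated forcing converges in law to a Brownian motion $W$, then $X_\eps$ converges in law to the solution of
\begin{equation}\label{eq:sde}
 dX(t)=b(X(t))\,dt+dW(t),
\end{equation}
see \cite{MS,GM}. This hypothesis, the weak invariance principle, requires no mixing and covers the Lorenz flow \cite{HM}.

Fitting a homogenized equation to multiscale data is delicate. The maximum likelihood estimator is asymptotically biased \cite{PS,PPS}. Remedies include subsampling \cite{PS}, martingale identities \cite{KPK} and filtering \cite{AGPSZ}. Our starting point is the proposal of Borodavka, Krumscheid and Pavliotis \cite{BKP} that weak convergence should essentially suffice, provided the estimator is built from weakly continuous quantities. Their minimum distance estimator (MDE) matches the occupation measure with the invariant density. They prove its asymptotic normality along joint limits for one-dimensional Langevin dynamics, using \cite{BK}. Their general result for the order $T\to\infty$, then $\eps\to0$, additionally assumes that $X_\eps$ is ergodic and that its invariant law converges. Either the drift or the diffusion must be known, and their Lorenz-driven example is treated only numerically.

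Whether the invariant laws converge is an old question, attributed to Freidlin in \cite{XZ}. The positive answers we know use much more than weak convergence. Xie and Zhang \cite{XZ} treat multiscale diffusions through Poisson equations, and Dolgopyat \cite{D} treats rapidly mixing hyperbolic dynamics. Under the invariance principle alone there is a specific obstruction. Long-time statistics converge to stationary solutions of \eqref{eq:sde}, but these may depend on the future of $W$. They correspond to the possibly non-Markov invariant measures of the random dynamical system \cite{Ar,Cr}.

Our main contributions are the following. First, we show that even an anticipating stationary solution determines the drift and the diffusion. Consequently, an MDE that matches the \emph{reconstructed noise} with Wiener measure is robust under weak convergence alone. Second, we show that the obstruction really occurs in \eqref{eq:fs}. For a generic continuous $v$ satisfying the invariance principle, a long-time average oscillates, as $\eps\to0$, between its extreme values over all stationary solutions. Third, we decide when these extremes differ. If the top Lyapunov exponent $\lambda$ of \eqref{eq:sde} is negative, they never do. If $\lambda>0$, they always do, unless the time integral is a function of the noise alone, up to a bounded error. In the chaotic case, statistics of the noise are therefore the only robust ones. The critical case $\lambda=0$ of this dichotomy is left open, although the new estimator covers it.

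Several ingredients have a history. The case $\lambda<0$ rests on synchronization by noise, and our argument there adapts that of Flandoli, Gess and Scheutzow \cite{FGS}; see also \cite{CF}. The distance we use is the BHEP statistic \cite{HW}, as in \cite{BKP}. Characteristic functions of residuals are used for possibly noncausal time series in \cite{Ve}. The identifiability proof amounts to recovering the Onsager--Machlup function \cite{IW} from rare events. For $\lambda>0$ we combine a two-point Lyapunov function in the manner of \cite{BS,FK} with a free energy computation familiar from directed polymers \cite{CH}. Exceptional trajectories of stochastic flows were constructed by other means in \cite{SS}. Category arguments with coboundaries appear in \cite{Vo}.

The paper is organized as follows. Section~\ref{sec:set} introduces the setting and the estimator. Section~\ref{sec:asy} proves identifiability and robustness in Theorems~\ref{thm:rigid} and~\ref{thm:robust}. Section~\ref{sec:chaos} treats \eqref{eq:fs} and ends with the dichotomy, Theorem~\ref{thm:dich}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}, and Appendix~\ref{app} collects the estimates on the flow.

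\section{Problem Setting and Approach}\label{sec:set}
Let $\X=C([0,\infty);\R^d)$, with locally uniform convergence, and put $\|x\|_1=\sup_{t\le1}|x(t)|$. We shift paths by $S_tx=x(t+\cdot)$ and noises by $\theta_t\omega=\omega(t+\cdot)-\omega(t)$. The law of Brownian motion with covariance $\Sigma$ is $\Wi_\Sigma$. Covariances are always positive definite. The drift $b\in C^1(\R^d;\R^d)$ satisfies one of two assumptions.
\begin{itemize}
\item[(C)] $Db$ grows at most polynomially. For some inner product, which may depend on $b$, and some $\kappa,R>0$, we have $\langle Db(z)e,e\rangle\le-\kappa\langle e,e\rangle$ for all $e$ and all $|z|\ge R$.
\item[(S)] For some $q,c,C>0$ and all $z,e$, we have $e\cdot Db(z)e\le(C-c|z|^q)|e|^2$ and $\|Db(z)\|\le C(1+|z|^q)$.
\end{itemize}
Assumption (S) implies (C). Neither restricts $b$ on bounded sets.

The noise reconstructed from a path $x$ is
\[
 N_bx(t)=x(t)-x(0)-\int_0^tb(x(s))\,ds,\qquad\text{so that }N_bS_t=\theta_tN_b .
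\]
Under (C), for every $z\in\R^d$ and every continuous $\omega$ with $\omega(0)=0$, there is a unique path $x=\Phi^b(z,\omega)$ with $x(0)=z$ and $N_bx=\omega$. It depends continuously on $(z,\omega)$. We write $\Phi_t(z,\omega)$ for its value at time $t$, and $\Phi_tz$ when the noise is understood.

By the standard theory of dissipative elliptic diffusions, \eqref{eq:sde} with $W\sim\Wi_\Sigma$ is recurrent and has positive transition densities. Its invariant law $\mu$ has all moments, and its stationary Markov law $\mathsf P$ on $\X$ is mixing. By Kingman's theorem,
\[
 \lambda=\lim_{t\to\infty}t^{-1}\log\|D\Phi_t(z,W)\|
\]
exists and is constant, both $\mu\otimes\Wi_\Sigma$-a.s.\ and in the mean.

\begin{Definition}\label{def:weak}
A \emph{stationary solution} is a shift-invariant probability $Q$ on $\X$ with $Q\circ N_b^{-1}=\Wi_\Sigma$. No adaptedness is required. The set of these is $\Sol(b,\Sigma)$.

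Let $U$ be uniform on $[0,1]$ and independent of everything else. Random paths $(X_\eps)$ form a \emph{weak perturbation} of $(b,\Sigma)$ if, whenever $\eps_n\to0$ and $T_n\to\infty$, the variables $X_{\eps_n}(UT_n)$ are tight and $N_bS_{UT_n}X_{\eps_n}$ converges in law to $\Wi_\Sigma$.
\end{Definition}

Weak convergence is thus required at a typical time of the record. Some such requirement is unavoidable, since convergence on bounded intervals does not constrain the far future.

\begin{Example}\label{ex:weak}
The following are weak perturbations.
\begin{itemize}
\item[(a)] Stationary processes converging in law to $\mathsf P$.
\item[(b)] Time-homogeneous Markov processes whose marginals are tight uniformly in $t$ and $\eps$, and which converge in law to \eqref{eq:sde} whenever their initial points converge. To see this, condition on $X_\eps(UT)$.
\item[(c)] Under (S), the paths $X_\eps=\Phi^b(Z_\eps,W_\eps)$, where $W_\eps$ has stationary increments and converges in law to $\Wi_\Sigma$. The initial point $Z_\eps$ is arbitrary and may depend on all of $W_\eps$. Tightness follows from \eqref{eq:down}.
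\end{itemize}
\end{Example}

Let $\Theta$ be a compact metric space, possibly infinite-dimensional. Let $\vt\mapsto(b_\vt,\Sigma_\vt)$ be injective and continuous, with locally uniform convergence of drifts, and let every $b_\vt$ satisfy (C). For $j\in\mathbb N$ put
\[
 I_j(\omega)=\Big(\sqrt j\,\big[\omega(\tfrac ij)-\omega(\tfrac{i-1}j)\big]\Big)_{i=1}^{j^2}\in\R^{dj^2}.
\]
Under $\Wi_{\Sigma_\vt}$ this vector has characteristic function $\chi_{j,\vt}(u)=\exp(-\frac12\sum_iu_i^\top\Sigma_\vt u_i)$. Let $\varphi_j$ be the standard Gaussian density on $\R^{dj^2}$. For $T>1$ define
\begin{equation}\label{eq:dist}
 \Delta_T(\vt,x)=\sum_{j\le\sqrt T}2^{-j}\int\bigg|\frac1{T-j}\int_0^{T-j}e^{iu\cdot I_j(N_{b_\vt}S_tx)}\,dt-\chi_{j,\vt}(u)\bigg|^2\varphi_j(u)\,du .
\end{equation}
The \emph{residual MDE} $\hat\vt_T(x)$ is any measurable minimizer of $\Delta_T(\cdot,x)$. It uses only $x|_{[0,T]}$, and it involves neither $\eps$ nor an invariant density. The $u$-integrals are Gaussian, hence explicit for every drift.

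We compare it with the estimator of \cite{BKP}, which we call the \emph{density MDE}. There the parameter ranges over an open subset of $\R^p$, $\Ch_\vt$ is the characteristic function of the invariant law $\mu_\vt$, and $\varphi$ is a probability density. The estimator $\tilde\vt_T(x)$ minimizes
\[
 \|\hat\Ch_T-\Ch_\vt\|_{L^2(\varphi)},\qquad \hat\Ch_T(u)=\frac1T\int_0^Te^{iu\cdot x(t)}\,dt .
\]

\section{Asymptotic properties}\label{sec:asy}
We call an estimator \emph{robust} if it converges in probability to the true parameter as $(\eps,T)\to(0,\infty)$, with no constraint between $\eps$ and $T$. This covers both iterated limits and every choice $T=T_\eps\to\infty$, that is, all three notions in \cite{BKP}.

We first identify the limits of the empirical path measure $R_T(x)=T^{-1}\int_0^T\delta_{S_tx}\,dt$.

\begin{Lemma}\label{lem:limit}
Let $b$ satisfy (C), let $(X_\eps)$ be a weak perturbation of $(b,\Sigma)$, and let $\eps_n\to0$, $T_n\to\infty$. Then the random measures $R_n=R_{T_n}(X_{\eps_n})$ are tight, and every limit in law belongs to $\Sol(b,\Sigma)$ almost surely.
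\end{Lemma}
\begin{proof}
The mean of $R_n$ is the law of $\Phi^b(X_{\eps_n}(UT_n),N_bS_{UT_n}X_{\eps_n})$. These laws are tight, so the $R_n$ are tight. Shifting by $t$ changes $R_n$ by at most $2t/T_n$ in total variation. Hence any limit $R$ is a.s.\ shift-invariant. The random measure $R\circ N_b^{-1}$ is then $\theta$-invariant and has mean $\Wi_\Sigma$. Wiener measure is ergodic, hence extreme among invariant laws. Therefore $R\circ N_b^{-1}=\Wi_\Sigma$ a.s.
\end{proof}

The set $\Sol(b,\Sigma)$ can be large, as Section~\ref{sec:chaos} shows. Still, each of its elements determines the model.

\begin{Theorem}\label{thm:rigid}
Let $b$ and $\tilde b$ satisfy (C). If $\Sol(b,\Sigma)\cap\Sol(\tilde b,\tilde\Sigma)\ne\emptyset$, then $b=\tilde b$ and $\Sigma=\tilde\Sigma$.
\end{Theorem}

The idea is to tilt the noise so that the solution spends most of its time where both drifts contract. On such rare events each noise determines the other causally, so the two models must assign them the same exponential cost.

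\begin{proof}
Extend a common stationary solution $X$ to negative times. Then $W=N_bX$ and $\tilde W=N_{\tilde b}X$ are two-sided Brownian motions, each in its own filtration. Their difference is $C^1$, so their quadratic variations agree and $\Sigma=\tilde\Sigma$. Assumption (C) is invariant under linear changes of coordinates, so we take $\Sigma=I$. Choose the constants $L_0,\kappa_0,R_0,D$ of Lemma~\ref{lem:C} to work for both drifts.

\emph{Step 1: a bound on $X(0)$ by the past of $W$.} Let $Z_n$ be the value at time $0$ of the $b$-solution driven by $W$ and started from the origin at time $-n$. By \eqref{eq:C2} and stationarity, $\limsup\|X(0)-Z_n\|\le D$ a.s.\ along a deterministic subsequence. Thus $D+\limsup\|Z_n\|$, taken along this subsequence, is finite and dominates $\|X(0)\|$. It depends only on the past of $W$. So there are $r_0<\infty$ and an event of probability at least $1/2$, independent of $(W(t))_{t\ge0}$, on which $|X(0)|\le r_0$.

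\emph{Step 2: an inequality on Wiener space.} Let $\gamma$ be a continuous, piecewise $C^1$ path of period $P$. Call it \emph{admissible} if the fraction of time it spends in $\{|z|<R_0+2\}$ is less than $\eta=\kappa_0/(\kappa_0+L_0)$. Fix an admissible $\gamma$ and a large $a>0$, and set
\[
 c(t,z)=\dot\gamma(t)-a(z-\gamma(t)),\qquad f=c-b,\qquad\tilde f=c-\tilde b .
\]
For $h$ dividing $P$, and $T$ a multiple of $P$, put
\[
 \Gamma_T(\omega)=\sum_{0\le i<T/h}\Big(\tilde f_i\cdot[\omega(ih+h)-\omega(ih)]-\frac h2|\tilde f_i|^2\Big),\qquad \tilde f_i=\tilde f\big(ih,\Phi^{\tilde b}_{ih}(0,\omega)\big).
\]
Since $\tilde W$ is a Brownian motion, $\E\exp\Gamma_T(\tilde W)=1$. Moreover $\tilde W=N_{\tilde b}\Phi^b(X(0),W)$. Step~1 therefore gives
\begin{equation}\label{eq:wiener}
 \E\exp\underline\Gamma_T(W)\le2,\qquad \underline\Gamma_T(\omega)=\inf_{|z|\le r_0}\Gamma_T\big(N_{\tilde b}\Phi^b(z,\omega)\big).
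\end{equation}
The anticipating process no longer appears in this inequality.

\emph{Step 3: change of measure.} Let $B$ be a Brownian motion, and let $d\xi=-a\xi\,dt+dB$ with $\xi(0)=0$. Then $Y=\gamma+\xi$ is the diffusion with drift $c$. Neither this diffusion nor \eqref{eq:sde} explodes, so Girsanov's theorem turns \eqref{eq:wiener} into
\begin{equation}\label{eq:tilt}
 \E\exp\Big(\underline\Gamma_T(N_bY)-\int_0^Tf(t,Y)\cdot dB-\frac12\int_0^T|f(t,Y)|^2dt\Big)\le2 .
\end{equation}
For $|z|\le r_0$ let $Z=\Phi^b(z,N_bY)$ and $\tilde Z=\Phi^{\tilde b}(0,N_{\tilde b}Z)$. If $a$ is large, the long-run fraction of time with $|Y|<R_0+1$ is a.s.\ less than $\eta$. By \eqref{eq:C1}, $Z-Y\to0$ exponentially, uniformly in $z$. Eventually $|Z|<R_0$ implies $|Y|<R_0+1$. Applying \eqref{eq:C1} to $\tilde b$ shows that $\tilde Z-Z\to0$ exponentially as well, uniformly in $z$.

Almost surely $|Y(t)|=O(\sqrt{\log t})$, and $D\tilde b$ grows polynomially. Replacing $Z$ and $\tilde Z$ by $Y$ in $\Gamma_T(N_{\tilde b}Z)$ thus produces summable errors. Write $\tilde f^h(t)=\tilde f(ih,Y(ih))$ for $t\in[ih,ih+h)$. Since $dN_{\tilde b}Y=\tilde f(t,Y)\,dt+dB$, almost surely
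\[
 \underline\Gamma_T(N_bY)=\int_0^T\tilde f^h\cdot dB+\frac12\int_0^T|\tilde f(t,Y)|^2dt-\frac12\int_0^T|\tilde f(t,Y)-\tilde f^h|^2dt+O(1).
\]
For a function $k(t,z)$ let $[k]=P^{-1}\int_0^P\E k(t,\gamma(t)+\xi_\infty)\,dt$, where $\xi_\infty\sim\mathcal N(0,I/2a)$. The stochastic integrals are $o(T)$. By the ergodic theorem, the exponent in \eqref{eq:tilt}, divided by $T$, converges a.s.\ to
\[
 \tfrac12[|\tilde f|^2]-\tfrac12[|f|^2]-\delta_h,
\]
where $\delta_h$ is deterministic and tends to $0$ as $h\to0$. By \eqref{eq:tilt} this limit cannot be positive. Hence $[|\tilde f|^2]\le[|f|^2]$. Exchanging the two drifts gives equality.

\emph{Step 4: conclusion.} Put $e=b-\tilde b$ and $H=\operatorname{div}e+|b|^2-|\tilde b|^2$. We have $|\tilde f|^2-|f|^2=2c\cdot e-|b|^2+|\tilde b|^2$. Gaussian integration by parts gives $2a\,\E[\xi_\infty\cdot e(\gamma+\xi_\infty)]=\E\operatorname{div}e(\gamma+\xi_\infty)$. So Step~3 says that $[2\dot\gamma\cdot e-H]=0$. Letting $a\to\infty$,
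\[
 2\oint_\gamma e\cdot dz=\int_0^PH(\gamma(t))\,dt .
\]
The reversed loop is also admissible, so both sides vanish.

Fix $z_*$ with $|z_*|\ge R_0+2$. Any closed curve through $z_*$ becomes admissible once a long rest at $z_*$ is inserted. Hence $e=\nabla\psi$ for some $\psi\in C^2$. Comparing two admissible loops that differ by a unit rest at a point $z$ gives $H(z)=0$. Therefore
\[
 (\tfrac12\Delta+\tilde b\cdot\nabla)\exp\psi=\tfrac12H\exp\psi=0 .
\]
Along the $\tilde b$-diffusion, $\exp\psi$ is a positive local martingale, so it converges. By recurrence $\psi$ is constant, and $b=\tilde b$.
\end{proof}

\begin{Remark}
Ergodicity of the two models would not be enough. On a torus, let $X$ be the stationary diffusion with drift $-\nabla V$ and $\Sigma=I$. By reversibility, $X(t)-X(0)-\int_0^t\nabla V(X)\,ds$ is also a Brownian motion. So the same data are a weak perturbation of the models with drifts $\nabla V$ and $-\nabla V$, and no estimator is robust for both.
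\end{Remark}

\begin{Theorem}\label{thm:robust}
For every $\vt_0\in\Theta$ and every weak perturbation $(X_\eps)$ of $(b_{\vt_0},\Sigma_{\vt_0})$,
\[
 \hat\vt_T(X_\eps)\to\vt_0\quad\text{in probability as }(\eps,T)\to(0,\infty).
\]
The same holds for the linear interpolant of $X_\eps$ on a grid whose mesh tends to zero at any speed.
\end{Theorem}
\begin{proof}
For a probability $Q$ on $\X$ define $\Delta(\vt,Q)$ as in \eqref{eq:dist}, summing over all $j$ and replacing each time average by $\int\exp(iu\cdot I_j(N_{b_\vt}x))\,Q(dx)$. This function is jointly continuous, because $(\vt,x)\mapsto N_{b_\vt}x$ is. The laws of the $I_j$ determine a law on paths starting at $0$. So for shift-invariant $Q$ we have $\Delta(\vt,Q)=0$ exactly when $Q\in\Sol(b_\vt,\Sigma_\vt)$. Also $\Delta_T(\vt,x)-\Delta(\vt,R_T(x))\to0$ as $T\to\infty$, uniformly in $\vt$ and $x$.

Let $\eps_n\to0$ and $T_n\to\infty$. By Lemma~\ref{lem:limit}, the pairs $(\hat\vt_{T_n},R_n)$ are tight. Any limit $(\vt,R)$ satisfies $R\in\Sol(b_{\vt_0},\Sigma_{\vt_0})$ a.s. The minimizing property passes to the limit and gives $\Delta(\vt,R)\le\Delta(\vt_0,R)=0$. Hence $R\in\Sol(b_\vt,\Sigma_\vt)$, and Theorem~\ref{thm:rigid} gives $\vt=\vt_0$ a.s.

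For the last assertion, the paths $S_{(UT_n-1)^+}X_{\eps_n}$ are tight, hence equicontinuous in probability. The interpolation error on any bounded window starting at $UT_n$ therefore tends to zero in probability. So the interpolants satisfy Definition~\ref{def:weak} along the sequence, and the same proof applies.
\end{proof}

The density MDE needs more, because it compares the data with the Markov solution. A negative exponent supplies what is missing. The proof below is the synchronization argument of \cite{FGS}, adapted to our assumptions.

\begin{Proposition}\label{prop:neg}
Let $b$ satisfy (C) and let $\lambda<0$, which is automatic if $d=1$. Then $\Sol(b,\Sigma)=\{\mathsf P\}$. If $(b,\Sigma)$ is the true model and $\inf_{|\vt-\vt_0|>\delta}\|\Ch_\vt-\Ch_{\vt_0}\|_{L^2(\varphi)}>0$ for all $\delta>0$, then the density MDE is robust for every weak perturbation.
\end{Proposition}
\begin{proof}
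If $d=1$, integration by parts gives $\lambda=\int b'\,d\mu=-2\Sigma^{-1}\int b^2\,d\mu<0$.

Couple any two-sided stationary solution $X$ with the Markov solution $Y$ so that they share the noise $W$. By \eqref{eq:C2} and tightness, $\|X-Y\|\le D$ at all times. By monotone convergence there are $n\in\mathbb N$ and $\delta>0$ such that the ergodic sequence
\[
 a_k=\log\sup_{|z-Y(kn)|\le\delta}\|D\Phi_n(z,\theta_{kn}W)\|
\]
has negative mean. Then $K=\sup_{j\ge0}\sum_{0\le k<j}a_k$ is finite. By induction on $k$, the inequality $|X(0)-Y(0)|\le\delta e^{-K}$ implies $X(t)-Y(t)\to0$.

By \eqref{eq:C1}, $|X(0)-Y(0)|\le\zeta:=C\inf_{s\ge1}\exp\int_{-s}^{-1}\ell(Y(t))\,dt$. The variable $\zeta$ depends on $Y$ before time $-1$. It is arbitrarily small with positive probability, since $Y$ can stay far from the origin for any prescribed time. The variable $K$ depends on $Y$ after time $0$. Positivity of the transition density gives $\Pb(\zeta\le\delta e^{-K})>0$. This event involves $Y$ only, so by ergodicity some time shift of it occurs a.s. Hence $X(t)-Y(t)\to0$ a.s., and stationarity forces $X\sim\mathsf P$.

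By Lemma~\ref{lem:limit}, $R_T(X_\eps)\to\mathsf P$ in probability. Therefore $\|\Ch_{\tilde\vt_T}-\Ch_{\vt_0}\|\le2\|\hat\Ch_T-\Ch_{\vt_0}\|\to0$ in probability.
\end{proof}

\section{Slow motion under fast chaotic forcing}\label{sec:chaos}
Throughout this section $b$ satisfies (S). Let $g_t$ be a continuous flow on a compact metric space $\Lambda$, with an ergodic invariant probability $m$. For bounded measurable $v\colon\Lambda\to\R^d$ and $y\sim m$ put
\[
 W^v_\eps(t)=\eps^{-1}\int_0^tv(g_{s/\eps^2}y)\,ds .
\]
The solutions of \eqref{eq:fs} are the paths $\Phi(z,W^v_\eps)$. Let $\V$ be the set of continuous $v$ for which $W^v_\eps$ converges in law to $\Wi_\Sigma$, and assume $\V\neq\emptyset$. By Example~\ref{ex:weak}(c), every $v\in\V$ gives a weak perturbation. We equip $\V$ with the metric
\[
 \varrho(v,v')=\|v-v'\|_\infty+\sup_{0<\eps\le1}\int1\wedge\|W_\eps^{v-v'}\|_1\,dm .
\]
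Two observables are thus close if they are uniformly close and generate nearly the same noise at every scale. By scaling, convergence in law on $[0,1]$ suffices for membership in $\V$. This property passes to $\varrho$-limits, so $(\V,\varrho)$ is complete. A property is \emph{generic} if it holds on a countable intersection of open dense subsets of $\V$.

Let $F\colon\X\to\R$ be bounded and continuous, and let it depend only on $x|_{[0,r]}$ for some $r\ge0$. Put
\[
 \beta^+=\sup_{Q\in\Sol(b,\Sigma)}Q(F),\qquad\beta^-=\inf_{Q\in\Sol(b,\Sigma)}Q(F),\qquad J_T(\omega)=\inf_{z\in\R^d}\frac1T\int_0^TF(S_t\Phi(z,\omega))\,dt .
\]
For fixed $\omega$ and $\delta>0$, the windows $S_t\Phi(z,\omega)|_{[0,r]}$ with $z\in\R^d$ and $t\in[\delta,T]$ form a relatively compact set, by \eqref{eq:down}. Together with \eqref{eq:lip}, this shows that $J_T$ is continuous. Since $TJ_T$ is superadditive, Kingman's theorem gives, $m$-a.s.,
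\begin{equation}\label{eq:king}
 A^-_\eps(v):=\lim_{T\to\infty}J_T(W^v_\eps)=\sup_T\int J_T(W^v_\eps)\,dm .
\end{equation}
Define $A^+_\eps(v)$ as the analogous limit with a supremum over $z$. For every initial point, all limit points of the time average of $F$ lie in $[A_\eps^-(v),A_\eps^+(v)]$.

The next lemma shows that a small and mostly idle change of the noise forces all solutions to follow a prescribed stationary solution. For large integers $L$ put $n_L=\lceil L/(\log L)^q\rceil$. Let $\mathcal C_L$ be the set of continuous $c\colon\R\to\R^d$ that have compact support in $(0,L)$, satisfy $|c|\le L^{1/4}$, and are constant on $[n_L+1,L-1]$.

\begin{Lemma}\label{lem:control}
If $W\sim\Wi_\Sigma$, then $\liminf_{L\to\infty}\E\sup_{c\in\mathcal C_L}J_L(W+c)\ge\beta^+$.
\end{Lemma}
\begin{proof}
Let $X\sim Q\in\Sol(b,\Sigma)$ and $W=N_bX$. With probability tending to one, $\|\theta_kW\|_1\le\log L$ for all integers $0\le k\le L$. We work on this event. By \eqref{eq:down}, $|X|\le C\log L$ on $[1,L]$.

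Fix $a\in\R^d$ with $|a|=(\log L)^2$. For $k<n_L$ and $t\in[0,1]$ set $c(k+t)=-b(a)\min(t,1-t)$. The constant path $a$ solves the equation with noise $-b(a)t$. By \eqref{eq:two} and \eqref{eq:lip}, every solution driven by $W+c$ is therefore within $C\log L$ of $a$ on each $[k+\frac14,k+\frac12]$. By \eqref{eq:two} again, the distance between any two such solutions at time $n_L$ is at most
\[
 C\exp\big(Cn_L-c_1(n_L-1)(\log L)^{2q}\big)\le\exp\big(-c_2L(\log L)^q\big).
\]
Let $Z$ be the solution started at the origin. On $[n_L,n_L+1]$ choose $c$ so that
\[
 Z(t)=X(t)+(n_L+1-t)\big(Z(n_L)-X(n_L)\big).
\]
By \eqref{eq:down} and the growth of $b$, this $c$ is bounded by a power of $\log L$. Keep $c$ constant until time $L-1$, and then return it linearly to zero.

Now $Z=X$ on $[n_L+1,L-1]$. On this interval every other solution is within $\exp(CL-c_2L(\log L)^q)=o(1)$ of $X$. Since $X$ is stationary, $F$ is bounded and continuous, and $n_L/L\to0$, dominated convergence gives $\E J_L(W+c)\ge Q(F)-o(1)$. Finally, $c$ is a uniform limit of elements of $\mathcal C_L$, and $J_L$ is continuous.
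\end{proof}

\begin{Theorem}\label{thm:var}
For every $v\in\V$, we have $\liminf_{\eps\to0}A^-_\eps(v)\ge\beta^-$ and $\limsup_{\eps\to0}A^+_\eps(v)\le\beta^+$. For generic $v\in\V$, both bounds are approached simultaneously by all initial points:
\[
 \limsup_{\eps\to0}A^-_\eps(v)=\beta^+,\qquad\liminf_{\eps\to0}A^+_\eps(v)=\beta^- .
\]
\end{Theorem}
\begin{proof}
The first claim follows from Lemma~\ref{lem:limit} and Example~\ref{ex:weak}(c), with $T_n$ large and nearly extremal initial points. For the second, it suffices by symmetry to show that each set
\[
 \mathcal U_k=\{v\in\V:A^-_\eps(v)>\beta^+-1/k\text{ for some }\eps<1/k\}
\]
is open and dense. It is open by \eqref{eq:king} and the continuity of $J_T$. To prove density, assume $|F|\le1$, and fix $v\in\V$ and $0<\eta<1/(7k)$.

\emph{Step 1: finitely many controls.} Take $L\ge2r/\eta$ large. By Lemma~\ref{lem:control} and separability, there are $\delta\in(0,1)$ and $c^1,\dots,c^N\in\mathcal C_L$, supported in $[\delta,L]$, such that $\E H(W)>\beta^+-\eta$. Here
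\[
 H(\omega)=\max_jJ_L(\omega+\bar c^j),\qquad\bar c^j(t)=\frac1\delta\int_t^{t+\delta}c^j(s)\,ds .
\]
The function $H$ is bounded and continuous. So we can fix $\eps<1/k$ with $2\eps L^{1/4}/\delta<\eta$ such that $H_\eps(y):=H(W^v_\eps)$ has mean greater than $\beta^+-\eta$. Write $h_t=g_{t/\eps^2}$.

\emph{Step 2: placing the controls along orbits.} The measure $m$ is not carried by a closed orbit, since $\V\ne\emptyset$. By Ambrose's theorem \cite{Am}, an aperiodic ergodic flow is isomorphic to a special flow whose roof is bounded away from zero. Inducing on the base of a Rokhlin tower makes the roof at least $L/\eta$. Thus almost every orbit $t\mapsto h_ty$ is cut, measurably and equivariantly, into intervals of length at least $L/\eta$.

Let $I=[\tau,\tau')$ be one of them. For $\sigma\in[0,L)$ consider the blocks $[t_i,t_i+L)\subset I$ with $t_i=\tau+\sigma+iL$. The integral of $\sum_iH_\eps(h_{t_i}y)$ over $\sigma$ equals $\int_\tau^{\tau'-L}H_\eps(h_ty)\,dt$. We can therefore choose $\sigma$ measurably so that
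\begin{equation}\label{eq:offset}
 L\sum_iH_\eps(h_{t_i}y)\ge\int_IH_\eps(h_ty)\,dt-2L .
\end{equation}
On each block place the first control $c^j$ that attains the maximum in $H_\eps(h_{t_i}y)$. Put zero outside the blocks. This defines a measurable $u_0\colon\Lambda\to\R^d$ with $|u_0|\le L^{1/4}$ such that $t\mapsto u_0(h_ty)$ is the concatenation of the controls.

For bounded $u$ put $w[u]=(\eps/\delta)(u\circ h_\delta-u)$ and $\bar u=\delta^{-1}\int_0^\delta u\circ h_s\,ds$. At every scale $\eps'$,
\begin{equation}\label{eq:cob}
 W^{w[u]}_{\eps'}(t)=\frac{\eps'}\eps\Big(\bar u\big(h_{t(\eps/\eps')^2}y\big)-\bar u(y)\Big).
\end{equation}
At scale $\eps$, adding $w[u_0]$ to $v$ thus adds the selected $\bar c^j$ to the noise on each block. For every solution, the integral of $F$ over that block is then at least $LH_\eps(h_{t_i}y)-2r$. The blocks miss a length of at most $2L$ in each $I$. By \eqref{eq:offset} and Birkhoff's theorem,
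\[
 A^-_\eps(v+w[u_0])\ge\beta^+-6\eta .
\]

\emph{Step 3: continuity and size.} Choose a continuous $u$ with $|u|\le L^{1/4}$ that is close to $u_0$ in $L^1(m)$, and put $w=w[u]$. By \eqref{eq:king}, $A^-_\eps$ is lower semicontinuous in $L^1(m)$. So we can arrange $A^-_\eps(v+w)>\beta^+-7\eta$. By \eqref{eq:cob}, $W^w_{\eps'}\to0$ uniformly as $\eps'\to0$. Hence $v+w\in\mathcal U_k$. Also $\|w\|_\infty<\eta$.

It remains to bound the second term of $\varrho(v,v+w)$. If $\eps'\le\eps L^{-1/3}$, then \eqref{eq:cob} gives $\|W^w_{\eps'}\|_1\le2L^{-1/12}$. If $\eps'>\eps L^{-1/3}$, then $W^{w[u_0]}_{\eps'}$ vanishes on $[0,1]$ unless $t\mapsto u_0(h_ty)$ is nonconstant on $[0,L^{2/3}+1]$. By Birkhoff's theorem this event has probability at most $(n_L+2L^{2/3}+4)/L$. In the same range of $\eps'$,
\[
 \int\big\|W_{\eps'}^{w-w[u_0]}\big\|_1\,dm\le2L^{1/3}\delta^{-1}\|u-u_0\|_{L^1(m)} .
\]
So $\varrho(v,v+w)<2\eta$ if $L$ was large and $u$ is close enough to $u_0$.
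\end{proof}

It remains to decide when $\beta^-<\beta^+$.

\begin{Theorem}\label{thm:pos}
Let $\lambda>0$. Then exactly one of the following holds.
\begin{itemize}
\item[(i)] The time integral of $F$ is a function of the noise up to a bounded error:
\[
 \sup_{T,\omega,z,z'}\Big|\int_0^TF(S_t\Phi(z,\omega))-F(S_t\Phi(z',\omega))\,dt\Big|<\infty .
\]
In this case $\beta^-=\mathsf P(F)=\beta^+$.
\item[(ii)] $\beta^-<\mathsf P(F)<\beta^+$.
\end{itemize}
If $F(x)=f(x(0))$ with $f\in C_b(\R^d)$ nonconstant, then (ii) holds.
\end{Theorem}
\begin{proof}
Under the bound in (i), $TQ(F)=\E\int_0^TF(S_t\Phi(0,W))\,dt+O(1)$ for every $Q\in\Sol(b,\Sigma)$. So $\beta^-=\beta^+$, and the two cases exclude each other. Assume from now on that $\mathsf P(F)=0$.

\emph{Step 1: a martingale.} Let $X^x$ follow $x$ on $[0,r]$ and continue according to \eqref{eq:sde}. By \eqref{eq:down} and ellipticity, \eqref{eq:sde} satisfies Doeblin's condition. Hence $|\E F(S_tX^x)|\le Ce^{-ct}$ uniformly in $x$. So $u(x)=\int_0^\infty\E F(S_tX^x)\,dt$ is bounded and continuous, and it depends only on $x|_{[0,r]}$. Put
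\[
 M_t(z,\omega)=\int_0^tF(S_s\Phi(z,\omega))\,ds+u(S_t\Phi(z,\omega))-u(\Phi(z,\omega)).
\]
Let $(\mathcal F_t)$ be the filtration of $W$. Then $M_t(z)=M_t(z,W)$ is an $(\mathcal F_{t+r})$-martingale. Moreover $M$ is continuous in all variables, and
\begin{equation}\label{eq:add}
 M_{s+t}(z,\omega)=M_s(z,\omega)+M_t(\Phi_s(z,\omega),\theta_s\omega).
\end{equation}

\emph{Step 2: $M$ separates all points or none.} Write $z\sim z'$ if $M_t(z,\omega)=M_t(z',\omega)$ for all $t$ and $\omega$. This is a closed equivalence relation. By \eqref{eq:add}, every map $\Phi_s(\cdot,\omega)$ preserves it. For the ramp $\omega(t)=a\min(t/s,1)$ we have $\Phi_s(z,\omega)\to z+a$ as $s\to0$. So the relation is translation invariant, and $z\sim z'$ means that $z-z'$ lies in a closed subgroup $\mathcal G\subset\R^d$.

Suppose $\mathcal G$ contains some $z\ne0$. Take $a$ far from the origin and $\omega(t)=-b(a)t$. By \eqref{eq:two}, $\Phi_t(a+z,\omega)-a$ is a path in $\mathcal G\setminus\{0\}$ that tends to $0$. So the identity component $E$ of $\mathcal G$ is a nonzero subspace. For $e\in E$ and any $z'$, the curve $\sigma\mapsto\Phi_t(z'+\sigma e,0)-\Phi_t(z',0)$ lies in $\mathcal G$ and passes through $0$. It therefore lies in $E$. Differentiating in $\sigma$ and $t$ gives $Db(z')E\subset E$. By Lemma~\ref{lem:S}, $E=\R^d$. Thus $M$ does not depend on $z$, and (i) holds.

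If in this case $F(x)=f(x(0))$ and $r=0$, the ramps show that $u(z+a)-u(z)$ does not depend on $z$. Being bounded, $u$ is constant. Then $\int_0^tf(\Phi_sz)\,ds$ does not depend on $z$, so $f$ is constant.

\emph{Step 3: selecting atypical initial points.} Suppose now that $\mathcal G=\{0\}$. For $n>r$ put $V_n(z,z')=\E(M_{n-r}(z)-M_{n-r}(z'))^2$. These functions are continuous and nondecreasing in $n$. Wiener measure has full support, so $V_n(z,z')>0$ for large $n$ whenever $z\ne z'$. Take $G$, $\tau$ and $C_0$ from Lemma~\ref{lem:G}. By compactness there is a multiple $n$ of $\tau$ such that \eqref{eq:G} holds and $V_n\ge c_0>0$ on $\mathcal K=\{G\le10C_0\}$.

Let $\pi$ be the uniform law on the closed unit ball. For $k\ge1$ put
\[
 Z_k=\int e^{\alpha M_{kn-r}(z)}\pi(dz),\qquad\pi_k(dz)=Z_k^{-1}e^{\alpha M_{kn-r}(z)}\pi(dz),\qquad\zeta_k=M_{(k+1)n-r}-M_{kn-r}.
\]
We have $|\zeta_k|\le K$ for a constant $K$, and we choose $\alpha>0$ with $e^{4\alpha K}\le2$. The measure $\pi_k$ is $\mathcal F_{kn}$-measurable, and $d\pi_{k+1}/d\pi_k\le\sqrt2$. By \eqref{eq:G}, the finite energies
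\[
 \mathcal E_k=\E\iint G(\Phi_{kn}z,\Phi_{kn}z')\,\pi_k(dz)\pi_k(dz')
\]
satisfy $\mathcal E_{k+1}\le\frac12\mathcal E_k+2C_0$. So $\mathcal E_k\le5C_0$ for large $k$, and Markov's inequality gives
\begin{equation}\label{eq:spread}
 \E\iint V_n(\Phi_{kn}z,\Phi_{kn}z')\,\pi_k(dz)\pi_k(dz')\ge c_0/2 .
\end{equation}

For $s\in[0,\alpha]$, the second derivative of $s\mapsto\log\pi_k(e^{s\zeta_k})$ is the variance of $\zeta_k$ under a measure that dominates $\pi_k/2$. Hence
\[
 \log\frac{Z_{k+1}}{Z_k}\ge\alpha\,\pi_k(\zeta_k)+\frac{\alpha^2}8\iint(\zeta_k(z)-\zeta_k(z'))^2\,\pi_k(dz)\pi_k(dz').
\]
The first term has mean zero. By \eqref{eq:add} and the orthogonality of martingale increments,
\[
 \E\big[(\zeta_k(z)-\zeta_k(z'))^2\mid\mathcal F_{kn}\big]\ge V_n(\Phi_{kn}z,\Phi_{kn}z').
\]
With \eqref{eq:spread} we obtain $\E\log(Z_{k+1}/Z_k)\ge\alpha^2c_0/16$ for large $k$. Since $\log Z_k\le\alpha\max_{|z|\le1}M_{kn-r}(z)$,
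\[
 \liminf_{k\to\infty}\frac1{kn}\,\E\max_{|z|\le1}\int_0^{kn}F(S_t\Phi(z,W))\,dt\ge\frac{\alpha c_0}{16n}>0 .
\]
Apply Lemma~\ref{lem:limit} and Example~\ref{ex:weak}(c), with noise $W$ and measurable maximizers as initial points. This gives $\beta^+>0$. The same argument for $-F$ gives $\beta^-<0$.
\end{proof}

We can now state the dichotomy.

\begin{Theorem}\label{thm:dich}
Let $(b,\Sigma)=(b_{\vt_0},\Sigma_{\vt_0})$ with $b$ satisfying (S), and let the data solve \eqref{eq:fs}. Let $F(x)=f(x(0))$ with $f\in C_b(\R^d)$ nonconstant.
\begin{itemize}
\item[(i)] If $\lambda<0$, then $A^\pm_\eps(v)\to\mu(f)$ for every $v\in\V$. The density MDE is robust under the identifiability condition of Proposition~\ref{prop:neg}.
\item[(ii)] If $\lambda>0$, then for generic $v\in\V$,
\[
 \liminf_{\eps\to0}A^+_\eps(v)<\mu(f)<\limsup_{\eps\to0}A^-_\eps(v).
\]
Suppose also that $\vt\mapsto\Ch_\vt\in L^2(\varphi)$ is $C^1$ near $\vt_0$, with nonzero derivative at $\vt_0$. Then for generic $v\in\V$ there are $\delta>0$ and $\eps_k\to0$ such that, for $m$-a.e.\ $y$ and every initial point,
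\[
 \liminf_{T\to\infty}|\tilde\vt_T(X_{\eps_k})-\vt_0|\ge\delta\qquad\text{for all }k .
\]
\item[(iii)] Whatever the value of $\lambda$, the residual MDE is robust for every $v\in\V$.
\end{itemize}
\end{Theorem}
\begin{proof}
Everything except the failure of $\tilde\vt_T$ follows from Proposition~\ref{prop:neg} and Theorems~\ref{thm:robust}, \ref{thm:var} and~\ref{thm:pos}. Choose a partial derivative with $\partial\Ch_{\vt_0}\ne0$, and put
\[
 f_0(z)=\operatorname{Re}\int\big(e^{iu\cdot z}-\Ch_{\vt_0}(u)\big)\overline{\partial\Ch_{\vt_0}(u)}\,\varphi(u)\,du .
\]
This function is bounded and continuous, and $\mu(f_0)=0$. It is nonconstant, because $\partial\mu_\vt(f_0)=\|\partial\Ch_{\vt_0}\|^2\ne0$ at $\vt_0$. So for generic $v$ there are $c>0$ and $\eps_k\to0$ such that the long-time averages of $f_0(X_{\eps_k})$ are at least $c$.

A minimizer $\vt$ near $\vt_0$ satisfies $\operatorname{Re}\langle\hat\Ch_T-\Ch_\vt,\partial\Ch_\vt\rangle=0$. This implies
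\[
 \Big|\frac1T\int_0^Tf_0(X_\eps(t))\,dt\Big|\le\|\Ch_\vt-\Ch_{\vt_0}\|\,\|\partial\Ch_{\vt_0}\|+2\|\partial\Ch_\vt-\partial\Ch_{\vt_0}\| .
\]
The right side is less than $c/2$ when $|\vt-\vt_0|<\delta$ and $\delta$ is small.
\end{proof}

Part (ii) does not contradict \cite[Proposition 3.2]{BKP}. It shows that the convergence of invariant laws assumed there is not a consequence of homogenization.

\section{Examples}\label{sec:ex}
\subsection{A double well driven by the Lorenz flow}
The system in \cite[Section 5.3]{BKP} is \eqref{eq:fs} with $d=1$, $b(z)=Az-Bz^3$, and $v$ a multiple of the second Lorenz coordinate. The invariance principle holds under the physical measure \cite{HM}, and we assume, as usual, that its variance $\Sigma$ is positive. For $B>0$, (S) holds with $q=2$, and $\lambda<0$. Theorem~\ref{thm:dich}(i) therefore proves the robustness observed numerically in \cite{BKP}. The invariant density determines only $A/\Sigma$ and $B/\Sigma$, whereas the residual MDE recovers $(A,B,\Sigma)$ jointly.

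\subsection{Multiscale overdamped Langevin diffusion in any dimension}
For a potential $\alpha V(z)+p(z/\eps)$ with smooth periodic $p$ and temperature $\sigma$, the homogenized coefficients are $b=-\alpha K\nabla V$ and $\Sigma=2\sigma K$, with $K$ positive definite \cite{PS}. Suppose $V$ is smooth and uniformly convex outside a ball, with derivatives of polynomial growth. Then (C) holds in the inner product defined by $K^{-1}$, and stationary data fall under Example~\ref{ex:weak}(a). Theorem~\ref{thm:robust} recovers both $\alpha K$ and $\sigma K$ along every $T_\eps\to\infty$, also from discrete observations of vanishing mesh.

\subsection{A planar model with positive exponent}
Additive noise can produce positive exponents; see, for instance, \cite{CE}. We check that this is compatible with (S), by imitating the random shears of an isotropic Brownian flow \cite{LJ}. Let $d=2$, $\Sigma=2I$, $k_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)$ and
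\[
 b_N(z)=-|z|^2z+3\sum_{j=1}^4k_j^\perp\sin(Nk_j\cdot z).
\]
This drift satisfies (S) with $q=2$. We claim that $\lambda>0$ for large $N$.

Write $c_j=\cos(Nk_j\cdot z)$, and $q_j(e)=(k_j^\perp\cdot e)(k_j\cdot e)$ for unit vectors $e$. The process of the position and the tangent direction has generator
\[
 \mathcal L=\Delta_z+b_N\cdot\nabla_z+\mathcal Z_0+3N\sum_jc_j\mathcal Z_j .
\]
Here $\mathcal Z_j$ is the vector field on the circle induced by the matrix $k_j^\perp k_j^\top$, and $\mathcal Z_0=O(|z|^2)$ comes from the cubic term. Let $\nu$ be a stationary law. Its moments are bounded uniformly in $N$, and
\[
 \lambda\ge\nu(e\cdot Db_Ne)\ge3N\sum_j\nu(c_jq_j)-3\nu(|z|^2).
\]
Let $k\ne0$, and let $\psi(z,e)$ be smooth with polynomially bounded derivatives. Applying $\nu\mathcal L=0$ to $N^{-2}e^{iNk\cdot z}\psi$ gives $\nu(e^{iNk\cdot z}\psi)=O(1/N)$. So oscillating terms can be discarded. Applying $\nu\mathcal L=0$ to $|z|^2$ now gives $\nu(|z|^4)\to2$. Applying it to $3N^{-1}\sum_jc_jq_j$, and using $k_j^\perp\cdot k_j=0$, gives
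\[
 3N\sum_j\nu(c_jq_j)=\frac92\,\nu\Big(\sum_j\mathcal Z_jq_j\Big)+o(1).
\]
If $\alpha_j$ is the angle between $e$ and $k_j$, then $\mathcal Z_jq_j=(k_j\cdot e)^2-2q_j^2=\cos^2\alpha_j\cos2\alpha_j$. These four terms sum to $1$. Hence $\liminf_N\lambda\ge\frac92-3\sqrt2>0$.

Take the location model $b_\vt(z)=b_N(z-\vt)$ and a Gaussian weight $\varphi$. Force it by two independent Lorenz flows, whose product is ergodic by \cite{LMP}. By Theorem~\ref{thm:dich}(ii), a continuous change of the forcing, arbitrarily small in the uniform norm, preserves the homogenized equation and destroys the robustness of the density MDE. The residual MDE remains robust.

\section{Conclusions}\label{sec:con}
For additive noise and drifts that contract at infinity, weak convergence alone suffices to recover the whole homogenized model from one trajectory. It does not suffice to recover the invariant law by time averaging. Under (S) and for $\lambda\ne0$, time averaging is reliable for every admissible forcing exactly when $\lambda<0$.

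The results have limitations. For $\lambda=0$, Theorem~\ref{thm:var} still gives the exact criterion $\beta^-=\beta^+$, but we do not decide when it holds. The generic observables are only continuous, so the negative result says nothing against smooth observables of rapidly mixing flows. We prove robustness and no rate, since asymptotic normality would need quantitative hypotheses that we have not made. Finally, multiplicative noise in several dimensions is not covered, because the noise is then no longer a continuous function of the path in the uniform topology.

\appendix
\section{Technical results}\label{app}
\begin{Lemma}\label{lem:C}
Assume (C), and let $\|\cdot\|$ be the norm of its inner product. There are $L_0,\kappa_0,R_0,D>0$ with the following property. Put $\ell(z)=L_0$ for $|z|<R_0$ and $\ell(z)=-\kappa_0$ otherwise. Solutions exist globally, and any two solutions $x,x'$ with the same noise satisfy, for $s\le t$,
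\begin{align}
 \|x(t)-x'(t)\|&\le\|x(s)-x'(s)\|\exp\int_s^t\ell(x(\sigma))\,d\sigma,\label{eq:C1}\\
 \|x(t)-x'(t)\|&\le\max\big\{D,\ e^{-\kappa_0(t-s)}\|x(s)-x'(s)\|\big\}.\label{eq:C2}
\end{align}
\end{Lemma}
\begin{proof}
For some $L_0>0$ we have $\langle Db\,e,e\rangle\le L_0\|e\|^2$ everywhere. A segment with an endpoint $z$, $|z|>R$, has at most the fraction $2R/(|z|-R)$ of its length in the ball of radius $R$. Integrating $Db$ along segments gives
\[
 \langle b(z)-b(z'),z-z'\rangle\le\ell(z)\|z-z'\|^2
\]
with $\kappa_0=\kappa/2$ and $R_0$ large. This proves \eqref{eq:C1}. It also gives $\frac d{dt}\|x-\omega\|\le L_0\|x-\omega\|+\|b(\omega)\|$, hence global existence. If $\|x-x'\|\ge D$ with $D$ large, one of the two points lies outside the ball of radius $R_0$. This proves \eqref{eq:C2}.
\end{proof}

\begin{Lemma}\label{lem:S}
Assume (S). There are $c,C>0$ such that for all $z,z',\omega,\omega'$ and $0<t\le1$,
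\begin{align}
 |\Phi_t(z,\omega)-\Phi_t(z',\omega)|&\le\min\Big\{Ct^{-1/q},\ |z-z'|\exp\int_0^t\big(C-c|\Phi_s(z,\omega)|^q\big)ds\Big\},\label{eq:two}\\
 |\Phi_t(z,\omega)-\Phi_t(z,\omega')|&\le C\sup_{s\le t}|\omega(s)-\omega'(s)|,\label{eq:lip}\\
 |\Phi_t(z,\omega)|&\le C\big(t^{-1/q}+\|\omega\|_1\big).\label{eq:down}
\end{align}
The only subspaces invariant under all matrices $Db(z)$ are $\{0\}$ and $\R^d$.
\end{Lemma}
\begin{proof}
On a quarter of the segment from $z$ to $z'$, the norm is at least $\frac12\max(|z|,|z'|)$. So the distance $\rho$ between two solutions $x,x'$ satisfies
\[
 \dot\rho\le(C-c|x|^q-c|x'|^q)\rho\le C\rho-c'\rho^{1+q}.
\]
This gives \eqref{eq:two}.

For \eqref{eq:lip}, differentiate $x=\Phi(z,\omega)$ with respect to the noise, in a direction $\eta$ with $|\eta|\le1$. The derivative is $\xi+\eta$, where $\dot\xi=Db(x)(\xi+\eta)$ and $\xi(0)=0$. Hence
\[
 \tfrac d{dt}|\xi|\le(C-c|x|^q)|\xi|+C(1+|x|^q).
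\]
The right side is at most $C|\xi|+C$ once $|\xi|\ge C/c$. So $\xi$ is bounded on $[0,1]$, uniformly in $z$ and $\omega$, which proves \eqref{eq:lip}. Comparison with $\Phi(0,0)$ gives \eqref{eq:down}.

Let $E$ be a nonzero proper invariant subspace, and let $e\perp E$ be a unit vector. Then $e\cdot b$ is constant along translates of $E$, and so is $e\cdot Db\,e$. This contradicts $e\cdot Db(z)e\to-\infty$ as $|z|\to\infty$.
\end{proof}

\begin{Lemma}\label{lem:G}
Assume (S) and $\lambda>0$. There are $\tau\in\mathbb N$, $C_0>0$ and a positive continuous function $G$ on $\{z\ne z'\}$, locally integrable on $\R^{2d}$ and with compact sublevel sets, such that
\begin{equation}\label{eq:G}
 \E\,G(\Phi_nz,\Phi_nz')\le\tfrac14G(z,z')+C_0
\end{equation}
for all sufficiently large multiples $n$ of $\tau$.
\end{Lemma}
\begin{proof}
\emph{Step 1: every stationary tangent direction expands.} Consider the Feller process $(z_t,e_t)=(\Phi_tz,D\Phi_te/|D\Phi_te|)$. We claim that $\nu(e\cdot Db(z)e)>0$ for each of its stationary laws $\nu$. Suppose not, and define the subspaces
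\[
 E(z)=\{e:\ \limsup_{t\to\infty}t^{-1}\log|D\Phi_t(z,W)e|\le0\ \text{a.s.}\}.
\]
Birkhoff's theorem, applied to an ergodic component of $\nu$, shows that some $E(z)$ is nonzero. By the Markov property, $D\Phi_t(z,W)E(z)\subset E(\Phi_tz)$ a.s. Fix $z$ with $\dim E(z)$ maximal, so that equality holds, and let $B$ be an open ball containing $z$.

On the event that the path stays in $B$ up to time $t\le1$, we have $\|D\Phi_t-I\|\le C_Bt$. Restricted to this event, the law of $\Phi_tz$ has a positive density on $B$. So for a.e.\ $z'\in B$, the subspace $E(z')$ is within $O(t)$ of $E(z)$. Letting $t\to0$ along a sequence, we find that $E(z')$ equals a fixed $E\ne\{0\}$ for a.e.\ $z'\in\R^d$. For such $z'$ and each $t$, $D\Phi_t(z',W)E=E$ a.s. Differentiating at $t=0$ gives $Db(z')E\subset E$, and by continuity this holds for all $z'$. By Lemma~\ref{lem:S}, $E=\R^d$. Hence $\lambda\le0$, a contradiction.

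\emph{Step 2: uniformity.} Let $V(z)=\log(1+|z|^2)$. Its gradient is bounded, and the drift of $V(\Phi_tz)$ is at most $C-c|\Phi_tz|^q$. The derivative of $-\log|\Phi_tz-\Phi_tz'|$ is at most $C(1+|\Phi_tz|^q+|\Phi_tz'|^q)$. Put
\begin{align*}
 \Psi(z,z')&=-\log|z-z'|+A\big(V(z)+V(z')\big),\\
 \xi_t(z,e)&=-\log|D\Phi_t(z,W)e|+2A\big(V(\Phi_tz)-V(z)\big).
\end{align*}
Choose $A\ge2$ so large that $\xi_t$, and $\Psi-V(z)-V(z')$ along the two-point motion, have drifts bounded above.

By \eqref{eq:down}, all moments of $z_t$ are bounded uniformly in $z$ and $t\ge1$. Thus
\[
 \E\xi_\tau(z,e)\le C-\int_1^\tau\E[e_t\cdot Db(z_t)e_t]\,dt .
\]
There is $\tau\in\mathbb N$ with $\sup_{z,e}\E\xi_\tau(z,e)\le-2$. Otherwise, choose for each $\tau$ a violating initial point, and average the law of $(z_t,e_t)$ over $[1,\tau]$. A subsequence of these averages converges to a stationary $\nu$ with $\nu(e\cdot Db\,e)\le0$, contradicting Step~1.

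\emph{Step 3: the two-point motion.} Let $\xi=\Psi(\Phi_\tau z,\Phi_\tau z')-\Psi(z,z')$. By It\^o's formula, the choice of $A$ and \eqref{eq:down},
\[
 \xi\le\zeta-V(z)-V(z'),\qquad\sup_{z,z'}\E e^{2|\zeta|}<\infty .
\]
Here $\zeta$ is the sum of a constant, a martingale with bounded bracket, and $V(\Phi_\tau z)+V(\Phi_\tau z')$. So there is $R_1$ such that $\E\max(\xi,-2)\le-1$ when $|z|+|z'|>R_1$.

When $|z|+|z'|\le R_1$, \eqref{eq:two} gives $\xi\ge-K$ for a constant $K\ge2$. If $z,z'\to z_0$ with direction tending to $e$, then $\xi\to\xi_\tau(z_0,e)$, with uniform integrability. By Step~2 and compactness, $\E\xi\le-1$ near the diagonal in this region.

Altogether, $\E\max(\xi,-K)\le-1$ outside a compact subset of $\{z\ne z'\}$. Outside that subset, for small $p\in(0,1)$,
\[
 \E e^{p\xi}\le1-p+Cp^2\le1-p/2 .
\]
Therefore $G=e^{p\Psi}$ satisfies $\E G(\Phi_\tau z,\Phi_\tau z')\le(1-p/2)G(z,z')+C$ everywhere, and iteration gives \eqref{eq:G}. The function $G$ is locally integrable since $p<1$. Its sublevel sets are compact since $\log|z-z'|\le\frac12(V(z)+V(z'))$.
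\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AGPSZ} A.~Abdulle, G.~Garegnani, G.~A.~Pavliotis, A.~M.~Stuart and A.~Zanoni, Drift estimation of multiscale diffusions based on filtered data, \emph{Found. Comput. Math.} 23 (2023).
\bibitem{Am} W.~Ambrose, Representation of ergodic flows, \emph{Ann. of Math.} 42 (1941).
\bibitem{Ar} L.~Arnold, \emph{Random Dynamical Systems}, Springer, 1998.
\bibitem{BS} P.~H.~Baxendale and D.~W.~Stroock, Large deviations and stochastic flows of diffeomorphisms, \emph{Probab. Theory Related Fields} 80 (1988).
\bibitem{BK} J.~I.~Borodavka and S.~Krumscheid, Limit theorems for one-dimensional homogenized diffusion processes, arXiv:2503.06691.
\bibitem{BKP} J.~I.~Borodavka, S.~Krumscheid and G.~A.~Pavliotis, A minimum distance estimator approach for misspecified ergodic processes, arXiv:2506.12432.
\bibitem{CH} P.~Carmona and Y.~Hu, On the partition function of a directed polymer in a Gaussian random environment, \emph{Probab. Theory Related Fields} 124 (2002).
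\bibitem{CE} D.~Chemnitz and M.~Engel, Positive Lyapunov exponent in the Hopf normal form with additive noise, \emph{Comm. Math. Phys.} 402 (2023).
\bibitem{Cr} H.~Crauel, Non-Markovian invariant measures are hyperbolic, \emph{Stochastic Process. Appl.} 45 (1993).
\bibitem{CF} H.~Crauel and F.~Flandoli, Additive noise destroys a pitchfork bifurcation, \emph{J. Dynam. Differential Equations} 10 (1998).
\bibitem{D} D.~Dolgopyat, Averaging and invariant measures, \emph{Mosc. Math. J.} 5 (2005).
\bibitem{FGS} F.~Flandoli, B.~Gess and M.~Scheutzow, Synchronization by noise, \emph{Probab. Theory Related Fields} 168 (2017).
\bibitem{FK} H.~Furstenberg and Y.~Kifer, Random matrix products and measures on projective spaces, \emph{Israel J. Math.} 46 (1983).
\bibitem{GM} G.~A.~Gottwald and I.~Melbourne, Homogenization for deterministic maps and multiplicative noise, \emph{Proc. R. Soc. A} 469 (2013).
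\bibitem{HW} N.~Henze and T.~Wagner, A new approach to the BHEP tests for multivariate normality, \emph{J. Multivariate Anal.} 62 (1997).
\bibitem{HM} M.~Holland and I.~Melbourne, Central limit theorems and invariance principles for Lorenz attractors, \emph{J. London Math. Soc.} 76 (2007).
\bibitem{IW} N.~Ikeda and S.~Watanabe, \emph{Stochastic Differential Equations and Diffusion Processes}, 2nd ed., North-Holland, 1989.
\bibitem{KPK} S.~Krumscheid, G.~A.~Pavliotis and S.~Kalliadasis, Semiparametric drift and diffusion estimation for multiscale diffusions, \emph{Multiscale Model. Simul.} 11 (2013).
\bibitem{LJ} Y.~Le Jan, On isotropic Brownian motions, \emph{Z. Wahrsch. Verw. Gebiete} 70 (1985).
\bibitem{LMP} S.~Luzzatto, I.~Melbourne and F.~Paccaut, The Lorenz attractor is mixing, \emph{Comm. Math. Phys.} 260 (2005).
\bibitem{MS} I.~Melbourne and A.~M.~Stuart, A note on diffusion limits of chaotic skew-product flows, \emph{Nonlinearity} 24 (2011); corrected version, arXiv:1101.3087.
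\bibitem{PPS} A.~Papavasiliou, G.~A.~Pavliotis and A.~M.~Stuart, Maximum likelihood drift estimation for multiscale diffusions, \emph{Stochastic Process. Appl.} 119 (2009).
\bibitem{PS} G.~A.~Pavliotis and A.~M.~Stuart, Parameter estimation for multiscale diffusions, \emph{J. Stat. Phys.} 127 (2007).
\bibitem{SS} M.~Scheutzow and D.~Steinsaltz, Chasing balls through martingale fields, \emph{Ann. Probab.} 30 (2002).
\bibitem{Ve} C.~Velasco, Estimation of time series models using residuals dependence measures, \emph{Ann. Statist.} 50 (2022).
\bibitem{Vo} D.~Voln\'y, On limit theorems and category for dynamical systems, \emph{Yokohama Math. J.} 38 (1990).
\bibitem{XZ} L.~Xie and X.~Zhang, Uniform-in-time diffusion approximations for multiscale stochastic systems, arXiv:2604.00692.
\end{thebibliography}
\end{document}
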